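# No-Regret Learning in Min-Max Stackelberg Games without a Lagrangian Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Goktas, Zhao, and Greenwald proved that two no-regret learners approach a saddle point of the Lagrangian of a min-max Stackelberg game, provided that an oracle first gives them the equilibrium KKT multipliers. We remove the oracle. If the outer player perturbs their strategy within the span of the gradients and strategies seen so far, then no-regret learning yields a Stackelberg equilibrium. The number of gradient evaluations is independent of the dimensions of the strategy sets and nearly linear in the number $d$ of constraints. A lower bound of $\tilde\Omega(d/\varepsilon^2)$ shows that this dependence on $d$ is optimal. For smooth games that are strongly concave for the inner player, we give simultaneous, oracle-free dynamics whose last iterate converges at rate $O(1/T)$. When the value function is strongly convex, these dynamics converge linearly and track the equilibria of online games with dependent strategy sets, a case the earlier work left open.

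## 1 Introduction

Robust optimization, adversarial resource allocation, and market equilibrium all give rise to zero-sum games in which one player's move restricts the other's options. Such a **min-max Stackelberg game** is a problem

$$\min_{x\in X}V(x),\qquad V(x)=\max_{y\in Y:\ g(x,y)\ge0}f(x,y),$$

with $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$, and $g=(g_1,\dots,g_d)$. The problem is NP-hard even for convex-concave $f$ and affine $g$ [5]. Following [1, 2], we study games whose **value function** $V$ is convex.

The main theorem of Goktas, Zhao, and Greenwald [1] concerns repeated play in which both players learn. It assumes a **Lagrangian oracle**, which reveals the equilibrium multipliers $\lambda^*$. If both players have regret at most $\varepsilon$ with respect to $f+\langle\lambda^*,g\rangle$, then their average play has saddle point residual at most $2\varepsilon$. Mirror descent achieves this in $O(1/\varepsilon^2)$ rounds.

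This leaves three problems. The multipliers are part of the solution that the players are meant to learn. A small residual does not make the inner strategy feasible or optimal, as an example in [1] shows. And robustness to changes in the game is proved only for independent strategy sets.

Our results address all three.

- **No oracle is needed** (Theorem 1, Corollary 1). No-regret learning yields a feasible $\varepsilon$-Stackelberg equilibrium, in expectation, after $O(1/\varepsilon^2)$ outer updates. It uses $\tilde O(d/\varepsilon^{10})$ gradient evaluations in total, or $\tilde O(d^{1/4}/\varepsilon^{7/2})$ in smooth games. Neither bound depends on $n$ or $m$.
- **The oracle is worth a factor of $d$** (Theorem 2). Without it, every randomized first-order method needs $\tilde\Omega(d/\varepsilon^2)$ evaluations. At fixed accuracy, the complexity is therefore $\tilde\Theta(d)$. We do not determine the optimal exponent of $\varepsilon$.
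- **Strong concavity removes this cost** (Theorem 3). In smooth, strongly concave games, simultaneous dynamics with one evaluation per round converge in the last iterate in $O(1/\varepsilon)$ rounds. If $V$ is strongly convex, they need $O(\log(1/\varepsilon))$ rounds. The multipliers need not be unique.
- **These dynamics are robust** (Theorem 4). They track moving Stackelberg equilibria with dependent strategy sets, including those of online Cobb-Douglas Fisher markets.

**Related Work.** The sequel [3] also assumes a Lagrangian oracle, which it supplies in closed form for a special family of games, and obtains the rate $O(1/\varepsilon^2)$. For nested methods, [2] states a rate of $O(1/\varepsilon^3)$ given the multipliers of each inner problem, and [4] states $\tilde O(1/\varepsilon^4)$ with stochastic gradients. Both treat the Lagrangian gradient at an inner solution as a subgradient of $V$. Example 1 shows that this step can fail under their assumptions. It is valid in smooth, strongly concave games. There, the rates in [2] are $\tilde O(1/\varepsilon^2)$, and $\tilde O(1/\varepsilon)$ for strongly convex $V$, and Theorem 3 improves both.

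Recent methods for nonconvex coupled problems [6, 7] guarantee forms of KKT stationarity. Cao et al. [6] point out that a KKT point need not minimize $V$ even locally. Our example shows that convexity of $V$ does not prevent this. Jiang et al. [8] differentiate $V$ under conditions that make the multipliers unique.

Several of our tools are known:

- Regularizing both the inner strategy and the multipliers is standard; see, for example, [6].
- Random smoothing was used for approximately convex functions in [9], at a cost that grows with the dimension. We avoid that cost by smoothing in an adaptively grown subspace. The accompanying orthogonality argument is in the spirit of subspace-search methods [10].
- Our lower bound embeds the classical hidden-sign function [11, 12].
- Section 4 uses the differentiability argument of Benveniste and Scheinkman [13], Nesterov's gradient mapping for max-type functions [14], and a two-timescale analysis in the style of [15].

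## 2 Mathematical Preliminaries

**Notation.** Norms are Euclidean, $\Pi_C$ is the projection onto $C$, and $g^-=\max\{-g,0\}$ coordinatewise. A tilde on $O$, $\Omega$, or $\Theta$ hides logarithmic factors. An **evaluation** returns the values and (super)gradients of $f$ and of every $g_k$ at one strategy profile. Our complexity bounds count evaluations.

**Game Definitions.** Let $V^*=\min_XV$. A profile $(x,y)$ is an **$(\varepsilon,\delta)$-Stackelberg equilibrium** if $g(x,y)\ge0$ and $V(x)-\delta\le f(x,y)\le V^*+\varepsilon$. The Lagrangian is $L_x(y,\lambda)=f(x,y)+\langle\lambda,g(x,y)\rangle$. A multiplier $\lambda\ge0$ is **optimal at $x$** if $\max_{y\in Y}L_x(y,\lambda)=V(x)$. An **online game** is a sequence of games on the same sets $X$ and $Y$, fixed before play, with value functions $V_t$.

**Assumptions.** The sets $X$ and $Y$ are compact and convex, with diameter at most $D$. Let $Z$ be the set of points within distance $\rho>0$ of $X$.

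**Assumption 1.**

1. On a neighborhood of $Z\times Y$, the functions $f$ and $g_k$ are concave in $y$, and convex and differentiable in $x$. The maps $f$ and $g$ are $(\ell/2)$-Lipschitz in each argument.
2. (Slater) For every $x\in Z$, some $y\in Y$ satisfies $g_k(x,y)\ge\gamma>0$ for all $k$.
3. $V$ is convex on $Z$.

Slater's condition bounds the optimal multipliers by $(\max f-\min f)/\gamma$. We scale $g$ so that each $x\in Z$ has an optimal multiplier of norm at most $1/2$, and we take $\ell$ and $\gamma$ to refer to the scaled game. The players know these constants. We write

$$\Lambda=\{\lambda\ge0:\|\lambda\|\le1\},\qquad \psi(x,y)=\min_{\lambda\in\Lambda}L_x(y,\lambda)=f(x,y)-\|g^-(x,y)\|.$$

The assumption in [1] asks that $(a,x)\mapsto a\,g_k(x,y)$ be convex on $\mathbb R_+\times X$. Read literally, this excludes coupling. Convexity between $(1,x)$ and $(0,x')$ gives $g_k(tx+(1-t)x',y)\le g_k(x,y)$, and letting $t\to0$ shows that $g_k$ does not depend on $x$. We keep only the consequences used in the proofs of [1], namely convexity of $g_k$ in $x$ and convexity of $V$.

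The margin $\rho$ does not restrict the class of games in Section 3. If $X$ contains a ball of radius $r$ in its affine hull, work in that hull and contract $X$ about the ball's center by the factor $1-\varepsilon/(\ell D)$. This costs $\varepsilon$ in value and creates a margin of order $\varepsilon r/(\ell D)$. The horizon $T$ below then grows by a factor $O(D^2/r^2)$.

The first lemma turns approximate maximizers of $\psi$ into feasible responses. All proofs are in the appendix.

**Lemma 1.** *For $x\in Z$, we have $V(x)=\max_{y\in Y}\psi(x,y)$. Suppose that $\psi(x,y)\ge V(x)-\delta$ with $\delta\le\gamma/4$, and that $\min_kg_k(x,\hat y)\ge\gamma/2$. Then $y+(4\delta/\gamma)(\hat y-y)$ is feasible, with payoff at least $V(x)-\delta(1+2\ell D/\gamma)$.*

For $\varepsilon\le\ell D/2$, supergradient ascent on $\psi(x,\cdot)$ and on $\min_kg_k(x,\cdot)$ therefore finds a feasible $\varepsilon$-best response with $O\big((\ell D/\varepsilon)^2(1+\ell D/\gamma)^2\big)$ evaluations. We call this the **rounding step**.

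**Online Convex Optimization.** On $T$ convex losses with subgradients bounded by $G$, online gradient descent (OGD) has average regret at most $GD/\sqrt T$. On $\mu$-strongly convex losses, it has average regret at most $G^2(1+\ln T)/(2\mu T)$. Each bound holds with the usual learning rates [16, 17].

## 3 No-Regret Learning Dynamics

### 3.1 Learning without the Oracle

One might let a third no-regret learner choose the multipliers, or compute them exactly for the current outer strategy. Both approaches can fail.

**Example 1.** Let $X=[-1,1]$, $Y=[0,1]\times[-3,3]$, $f=xy_1+y_2$, and $g=(x-y_2,\,-y_2)$. Then $V(x)=\max\{x,0\}+\min\{x,0\}=x$, and Assumption 1 holds.

Consider $x=0$, $y=(0,0)$, and $\lambda=(0,1)$. Changing any one of the three leaves the Lagrangian at $0$, so three learners who repeat this profile have no regret. Moreover, $y$ is a best response and $\lambda$ is optimal at $x$. Yet $V(0)-V^*=1$, and $\nabla_xL=0$ is not a subgradient of $V$. In particular, the subdifferential formula of [2, Theorem 4.1] fails here.

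Our dynamics read a multiplier off the current constraint violation, and use a random perturbation to make the resulting gradient reliable on average. Fix an integer $T\ge(2D/\rho)^2$ and a point $y^\circ\in Y$, and set

$$\alpha=\frac1{\sqrt T},\qquad N=(d+2)T,\qquad \sigma=\frac{\alpha D}{\sqrt{2N}},\qquad b=\alpha\ell\sigma .$$

Define the penalized Lagrangian and its minimizer over $\Lambda$ by

$$L^b_x(y,\lambda)=L_x(y,\lambda)+\frac b2\Big(\|\lambda\|^2+1-\frac{\|y-y^\circ\|^2}{D^2}\Big),\qquad \lambda^b(x,y)=\Pi_\Lambda\big(-g(x,y)/b\big).$$

**Algorithm 1 (Trembling Lagrangian Dynamics).** The outer learner chooses $x_1\in X$. Set $S_1=\{0\}$. In each epoch $t=1,\dots,T$:

1. Draw a standard Gaussian vector $\xi_t$ in the subspace $S_t$. If $\|\xi_t\|^2>2N$, set $q_t=0$ and $G_t=\{0\}$, and go to step 4.
2. The outer player holds $z_t=x_t+\sigma\xi_t$ while the inner learner plays $y_1,\dots,y_K\in Y$. Let $\bar y$ be their average.
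3. Set $q_t=\nabla_xL_{z_t}(\bar y,\lambda)$ at $\lambda=\lambda^b(z_t,\bar y)$. Let $G_t$ be the span of $\nabla_xf,\nabla_xg_1,\dots,\nabla_xg_d$ at $(z_t,\bar y)$.
4. The outer learner receives the loss $\langle q_t,\cdot\rangle$ and chooses $x_{t+1}\in X$. Set $S_{t+1}=S_t+G_t+\operatorname{span}\{x_{t+1}-x_1\}$.

In an online game, epoch $t$ uses the $t$-th game. We define the players' **penalized regrets** by

$$R_X(u)=\frac1T\sum_{t=1}^T\langle q_t,x_t-u\rangle,\qquad R_Y^t=\max_{y\in Y}\frac1K\sum_{i=1}^K\big[L^b_{z_t}(y,\lambda_i)-L^b_{z_t}(y_i,\lambda_i)\big],$$

where $\lambda_i=\lambda^b(z_t,y_i)$. Both are ordinary external regrets, and neither involves $\lambda^*$. Our main theorem holds for arbitrary learning algorithms.

**Theorem 1.** *Run Algorithm 1 on an online game whose stages satisfy Assumption 1 with common constants. Suppose that the inner learner guarantees $R_Y^t\le b/T$, whichever strategy the outer player holds. Then for every $u\in X$,*

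$$\mathbb E\Big[\frac1T\sum_{t=1}^T\big(V_t(x_t)-V_t(u)\big)\Big]\le\mathbb E\,R_X(u)+\frac{11\,\ell D}{\sqrt T}.$$

*In a repeated game, the average $\bar x=\frac1T\sum_tx_t$ therefore satisfies*

$$\mathbb E\,V(\bar x)-V^*\le\max_{u\in X}\mathbb E\,R_X(u)+11\,\ell D/\sqrt T.$$

The proof splits directions in two. Inside $S_t$, the perturbation averages out the error caused by the penalty. Outside $S_t$, the vector $q_t$ may be wrong, but the directions in question then join $S_{t+1}$. These remaining errors are thus orthogonal across epochs, and their total effect is $O(\sqrt T)$.

### 3.2 The Price of the Oracle

**Corollary 1.** *Let a repeated game satisfy Assumption 1. Let $\varepsilon\le\ell\min\{\rho,D/2\}$, $\omega=\ell D/\varepsilon$, and $T=\lceil144\omega^2\rceil$.*

1. *If both players use OGD, Algorithm 1 achieves $\mathbb E\,V(\bar x)\le V^*+\varepsilon$ with $\tilde O(d\,\omega^{10})$ evaluations.*
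2. *If $\nabla_yL_x(\cdot,\lambda)$ is $\beta$-Lipschitz for all $x\in Z$ and $\lambda\in\Lambda$, then computing $\bar y$ by accelerated ascent reduces this to $\tilde O\big(\omega^2+\sqrt{\beta D/\ell}\;d^{1/4}\omega^{7/2}\big)$.*

*One rounding step at $\bar x$ then gives an $(\varepsilon',\varepsilon)$-Stackelberg equilibrium with $\mathbb E\,\varepsilon'\le\varepsilon$.*

With the oracle, $O(\omega^2)$ evaluations suffice for every $d$ by [1], because the saddle point residual bounds $V(\bar x)-V^*$. No oracle-free method can match that guarantee.

**Theorem 2.** *Let $0<\varepsilon\le1/8$ and $d\ge72\ln(d/\varepsilon^2)$. Consider any randomized algorithm that outputs $\hat x\in X$ after at most*

$$\frac{d}{12000\,\varepsilon^2\ln(d/\varepsilon^2)}$$

*evaluations in $Z\times Y$. There is a game with $d$ linear constraints and an affine value function on which $V(\hat x)>V^*+\varepsilon$ with probability at least $3/4$. This game satisfies Assumption 1 and our scaling convention, with $\ell=4$, $D=7$, $\rho=1$, and $\gamma=1/\sqrt d$.*

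By Markov's inequality, the dependence on $d$ in Corollary 1(1) is optimal up to logarithms. This remains so when rounding is counted, since rounding costs $O(d/\varepsilon^2)$ for these constants.

## 4 Simultaneous Gradient Dynamics

In Algorithm 1, the outer player waits for the inner player. We now show that in smooth, strongly concave games, neither waiting nor randomness is needed. The symmetric robustness theorem of [1] also assumes smoothness and strong concavity.

**Assumption 2.** The objective $f$ is $\mu$-strongly concave in $y$. For each $\lambda\in\Lambda$, the gradient of $L_x(y,\lambda)$ in $(x,y)$ is $\beta$-Lipschitz on $Z\times Y$.

Let $y^*(x)$ be the unique best response, and set

$$\kappa=\beta/\mu,\qquad H=2\beta\kappa,\qquad C=3H\max\{1,D/\rho\}.$$

The proofs for this section do not use convexity of $f$ or $g$ in $x$.

### 4.1 Convergence Analysis

**Algorithm 2 (Linearized Lagrangian Descent Ascent).** Start at $(x_0,y_0)\in X\times Y$. In round $t$, make one evaluation at $(x_t,y_t)$, and then:

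1. Let $(y_{t+1},\lambda_t)$ be any saddle point of
$$\max_{y\in Y}\min_{\lambda\in\Lambda}\ L_{x_t}(y_t,\lambda)+\langle\nabla_yL_{x_t}(y_t,\lambda),y-y_t\rangle-\tfrac\beta2\|y-y_t\|^2 .$$
2. Set $x_{t+1}=\Pi_X(x_t-\eta q_t)$, where $q_t=\nabla_xL_{x_t}(y_t,\lambda_t)$.

Step 1 gives $y_{t+1}=\Pi_Y\big(y_t+\nabla_yL_{x_t}(y_t,\lambda_t)/\beta\big)$. The algorithm is thus the Lagrangian descent ascent of [1], with $\lambda^*$ replaced by the solution of a $d$-variable convex problem built from the current evaluation.

The multipliers $\lambda_t$ need not converge, and the optimal multipliers need not be unique. The next lemma shows that convexity of $V$ makes this harmless. Write $r_t=\|y_t-y^*(x_t)\|$.

**Lemma 2.** *Under Assumptions 1 and 2, the following hold on $X$.*

1. *$V$ is differentiable, and $V(x')\le V(x)+\langle\nabla V(x),x'-x\rangle+\frac H2\|x'-x\|^2$.*
2. *The best response $y^*$ is $3\kappa$-Lipschitz.*
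3. *In each round,*
$$\|y_{t+1}-y^*(x_t)\|\le\big(1-\tfrac1{2\kappa}\big)r_t,\qquad V(x_t)-\psi(x_t,y_{t+1})\le\tfrac\beta2r_t^2,\qquad\|q_t-\nabla V(x_t)\|\le Cr_t.$$

By part 1, any strong convexity modulus $\nu$ of $V$ may be taken to satisfy $\nu\le H$.

**Theorem 3.** *Under Assumptions 1 and 2, run Algorithm 2 with $0<\eta\le1/(12\kappa^2C)$. Let $\Gamma_t=V(x_t)-V^*+r_t^2/(72\kappa^3\eta)$. Then both $V(x_t)-V^*$ and $V(x_t)-\psi(x_t,y_{t+1})$ are at most $\Gamma_t$, and*

$$\Gamma_t\le\frac{\max\{8\kappa\Gamma_0,\ 2D^2/\eta\}}{t+8\kappa}.$$

*If $V$ is $\nu$-strongly convex, then also $\Gamma_t\le(1-\eta\nu/2)^t\,\Gamma_0$.*

Applying Lemma 1 to the last iterate gives a feasible $(\varepsilon,\varepsilon)$-Stackelberg equilibrium after $O(1/\varepsilon)$ evaluations, or $O(\log(1/\varepsilon))$ in the strongly convex case.

### 4.2 Robustness Analysis

Now let the game change in every round. Let $x_t^*$ minimize $V_t$, and let $y_t^*(\cdot)$ be the best response in game $t$. We measure the change in the game by

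$$\Delta_t=\|x^*_{t+1}-x_t^*\|+\|y^*_{t+1}(x_{t+1})-y^*_t(x_{t+1})\|,$$

which vanishes whenever the game stays the same.

**Theorem 4.** *Suppose that every stage satisfies Assumptions 1 and 2 with common constants, and that every $V_t$ is $\nu$-strongly convex. Run Algorithm 2 with $0<\eta\le\nu/(144\kappa^4C^2)$. Then*

$$\|x_T-x_T^*\|+\|y_T-y_T^*(x_T^*)\|\le8\kappa^{3/2}\Big[2D(1-\eta\nu)^{T/2}+\sum_{t=0}^{T-1}(1-\eta\nu)^{(T-1-t)/2}\Delta_t\Big].$$

*If $\Delta_t\le\Delta$ for all $t$, the sum is at most $2\Delta/(\eta\nu)$.*

With independent strategy sets, strong convexity of $f$ in $x$ implies that of $V$. Theorem 4 is thus the extension to dependent strategy sets that [1] supported by experiments.

## 5 Online Fisher Markets

Consider a market with supplies $s_j$, budgets $B_i$, and Cobb-Douglas weights $v_{ij}$, where $\sum_jv_{ij}=1$. Suppose that these parameters vary over time within compact positive ranges. The associated game [1] has prices $p$, allocations $y$, and

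$$f(p,y)=\langle s,p\rangle+\sum_{i,j}B_iv_{ij}\log y_{ij},\qquad g_i(p,y)=B_i-\langle p,y_i\rangle.$$

The demands are $y_{ij}=B_iv_{ij}/p_j$. With $c_j=\sum_iB_iv_{ij}$, the value function is $\langle s,p\rangle-\sum_jc_j\log p_j$ plus a constant, and the equilibrium prices are $c_j/s_j$.

Take for $X$ a positive box containing all possible equilibrium prices, and choose $\rho$ so that $Z$ is positive. Take for $Y$ a positive box containing every demand at prices in $Z$, together with half of that demand. After scaling $g$, Assumptions 1 and 2 hold, and the value functions are uniformly strongly convex.

The formulas above bound $\Delta_t$ by a constant times the change in the market parameters. By Theorem 4, prices and allocations track the competitive equilibrium to within a multiple of the largest one-round change. Tracking was previously established for tâtonnement and proportional response [18]; here the buyers take only gradient steps. Linear and Leontief utilities do not satisfy Assumption 2, so the theorem does not cover them.

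## 6 Conclusion

No-regret learners can find a Stackelberg equilibrium without being told its multipliers. In general games, this costs a factor that is nearly linear in the number of constraints at fixed accuracy, and that factor cannot be avoided. In smooth, strongly concave games, oracle-free simultaneous dynamics improve on the $O(1/\varepsilon^2)$ rate previously obtained with the oracle. When the value function is strongly convex, they also track moving equilibria. The main remaining question is the optimal exponent of $\varepsilon$ in the general case.

## References

[1] D. Goktas, J. Zhao, A. Greenwald. Robust no-regret learning in min-max Stackelberg games. AAMAS 2022.

[2] D. Goktas, A. Greenwald. Convex-concave min-max Stackelberg games. NeurIPS 2021. Numbering follows arXiv:2110.05192.

[3] D. Goktas, A. Greenwald. Gradient descent ascent in min-max Stackelberg games. arXiv:2208.09690.

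[4] D. Goktas, A. Prakash, A. Greenwald. Convex-concave zero-sum Markov Stackelberg games. arXiv:2401.12437.

[5] I. Tsaknakis, M. Hong, S. Zhang. Minimax problems with coupled linear constraints: computational complexity and duality. arXiv:2110.11210.

[6] Q. Cao, S. Zeng, J. Zhang, Y. Zhou. A single-loop penalty-based algorithm for stochastic minimax optimization with nonlinear coupled constraints. arXiv:2605.01246.

[7] H. Zhang, M. Zhang, Z. Xu, Y.-H. Dai. ALDER: a single-loop augmented-Lagrangian damped extragradient method for nonconvex-concave minimax problems with nonlinear coupled constraints. arXiv:2611.00691.

[8] L. Jiang, Q. Xiao, V. Tenorio, F. Real-Rojas, A. Marques, T. Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148.

[9] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS 2016.

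[10] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. Mathematical Programming, 2020.

[11] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Transactions on Information Theory, 2017.

[13] L. Benveniste, J. Scheinkman. On the differentiability of the value function in dynamic models of economics. Econometrica, 1979.

[14] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[15] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML 2020.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[17] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

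[18] Y. K. Cheung, M. Hoefer, P. Nakhe. Tracing equilibrium in dynamic markets via distributed adaptation. AAMAS 2019.

## Appendix: Omitted Proofs

### Proof of Lemma 1

Let $\lambda$ be optimal at $x$, with $\|\lambda\|\le1/2$. From $L_x(y,\lambda)\le V(x)$ we get $f\le V+\|g^-\|/2$, and hence $\psi\le V-\|g^-\|/2$. A best response attains $\psi=V$, which proves the first claim.

If $\psi\ge V-\delta$, then $\|g^-\|\le2\delta$ and $f\ge V-\delta$. By concavity, each constraint at the new point is at least $-2\delta+(4\delta/\gamma)(\gamma/2)=0$. The payoff falls by at most $(4\delta/\gamma)\,\ell D/2$. ∎

### Proof of Theorem 1

Fix an epoch $t$. Condition on the past and on any private randomness of the inner learner, and drop the index $t$ from $V$, $q$, $G$, and $z$. Then $\bar y$, $q$, and $G$ are functions of the Gaussian point $z=x_t+\sigma\xi_t\in x_t+S_t$.

Call $z$ *good* if $\|z-x_t\|\le\alpha D$. This is exactly the case in which steps 2 and 3 are executed. Since $\dim S_t\le N$, Chebyshev's inequality shows that $z$ is bad with probability at most $2/N\le\alpha^2$.

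On $Z$, define $\psi^b=\min_{\lambda\in\Lambda}L^b$ and $U=\max_{y\in Y}\psi^b$. Then $\psi\le\psi^b\le\psi+b$, so $V\le U\le V+b$. By Lemma 1, $V$ is $\ell$-Lipschitz. Extend it to a convex $\ell$-Lipschitz function on $\mathbb R^n$, and set $U=V$ outside $Z$. Let $W(v)=\mathbb E\,V(z+v)$, which is convex on $\mathbb R^n$.

**Step 1: two pointwise inequalities.** Let $z$ be good and $\|h\|\le\alpha D$, so that $z$ and $z+h$ lie in $Z$. We have $L^b_z(y,\lambda_i)\ge\psi^b(z,y)$, with equality at $y=y_i$. The inner regret bound and concavity of $\psi^b(z,\cdot)$ therefore give

$$\psi^b(z,\bar y)\ge U(z)-\alpha^2b.\tag{1}$$

This is the only property of $\bar y$ that we use.

Write $\bar\lambda=\lambda^b(z,\bar y)$. Convexity in $x$ and $b$-strong convexity in $\lambda$ give, for every $\lambda\in\Lambda$,

$$L^b_{z+h}(\bar y,\lambda)\ge\psi^b(z,\bar y)+\langle q,h\rangle+\frac b2\|\lambda-\bar\lambda\|^2-\frac\ell2\|\lambda-\bar\lambda\|\,\|h\|.$$

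Minimizing over $\lambda$ and using (1), we obtain

$$U(z+h)\ge U(z)+\langle q,h\rangle-\alpha^2b-\frac{\ell^2\|h\|^2}{8b}.\tag{2}$$

Every vector $\nabla_xL_z(\bar y,\lambda)$ with $\lambda\in\Lambda$ lies in $G$ and has norm at most $\ell$. Hence $\psi(z+h,\bar y)\ge\psi(z,\bar y)-\ell\|\Pi_Gh\|$. By (1), $\psi(z,\bar y)\ge V(z)-2b$. Therefore

$$V(z+h)\ge V(z)-2b-\ell\|\Pi_Gh\|.\tag{3}$$

**Step 2: directions inside $S_t$.** Write $v=u-x_t=v^\parallel+v^\perp$, where $v^\parallel=\Pi_{S_t}v$. Let $\theta=\alpha^2\sigma/D=\alpha b/(\ell D)$. For good $z$, inequality (2) gives

$$\theta\langle q,v^\parallel\rangle\le U(z+\theta v^\parallel)-U(z)+\tfrac98\alpha^2b.$$

For bad $z$ we have $q=0$, and the same inequality holds with its last term replaced by $b+\ell\theta D\le2b$.

By Pinsker's inequality, the laws of $z$ and $z+\theta v^\parallel$ are within total variation distance $\theta D/(2\sigma)=\alpha^2/2$. Since $0\le U-V\le b$, taking expectations gives

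$$\theta\,\mathbb E\langle q,v^\parallel\rangle\le W(\theta v^\parallel)-W(0)+\big(\tfrac12+\tfrac98+2\big)\alpha^2b.$$

Let $\theta'=\sigma/D$, so that $\theta\le\theta'\le\alpha\le1$. Difference quotients of a convex function are nondecreasing, and $\alpha^2b/\theta=\alpha\ell D$. Hence

$$\mathbb E\langle q,v^\parallel\rangle\le\frac{W(\theta'v^\parallel)-W(0)}{\theta'}+4\alpha\ell D.\tag{4}$$

**Step 3: directions outside $S_t$.** On $x_t+S_t$, define $\varphi(z)=\|\Pi_{G(z)}v^\perp\|$ for good $z$, and $\varphi(z)=D$ for bad $z$. Then

$$V(z+\theta'v^\perp)\ge V(z)-2b-\theta'\ell\,\varphi(z)$$

throughout $x_t+S_t$. This follows from (3) at good points and from Lipschitz continuity at bad ones.

Apply this inequality at the point $z+\theta'v^\parallel$. The likelihood ratio of the law of this point to the law of $z$ has second moment $\exp(\|\theta'v^\parallel\|^2/\sigma^2)\le e$. By Cauchy–Schwarz, $\mathbb E\,\varphi(z+\theta'v^\parallel)\le\sqrt e\,\phi_t$, where $\phi_t^2=\mathbb E\,\varphi(z)^2$. Since $b/\theta'=\alpha\ell D$, it follows that

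$$\frac{W(\theta'v^\parallel)-W(0)}{\theta'}\le\frac{W(\theta'v)-W(0)}{\theta'}+2\alpha\ell D+\sqrt e\,\ell\phi_t.\tag{5}$$

By convexity, the quotient on the right is at most $W(v)-W(0)$. Jensen's inequality gives $W(0)\ge V(x_t)$, and Lipschitz continuity gives $W(v)\le V(u)+\ell\sigma\sqrt N\le V(u)+\alpha\ell D$. Finally, $q\in G$ implies $\mathbb E\langle q,v^\perp\rangle\le\ell\phi_t$. Combining these bounds with (4) and (5),

$$V_t(x_t)-V_t(u)\le\mathbb E\langle q_t,x_t-u\rangle+7\alpha\ell D+(1+\sqrt e)\,\ell\phi_t.\tag{6}$$

**Step 4: summing over epochs.** Since $x_t-x_1\in S_t$, we have $v_t^\perp=(I-\Pi_{S_t})(u-x_1)$. Both $G_t$ and $S_t$ are contained in $S_{t+1}$, so

$$\|\Pi_{G_t}v_t^\perp\|\le\|(\Pi_{S_{t+1}}-\Pi_{S_t})(u-x_1)\|.$$

The operators on the right are projections onto mutually orthogonal subspaces. On every sample path, the squares of these norms therefore sum to at most $D^2$. Bad draws contribute at most $T\alpha^2D^2=D^2$ in expectation.

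Thus $\sum_t\mathbb E\,\phi_t^2\le2D^2$, and Cauchy–Schwarz gives $\frac1T\sum_t\mathbb E\,\phi_t\le\sqrt2\,\alpha D$. Averaging (6) and using $(1+\sqrt e)\sqrt2<4$ proves the first claim. The second follows from convexity of $V$. ∎

### The linearized step

The following standard inequality (cf. [14, §2.3]) is used in the next proof and in that of Lemma 2.

**Lemma 3.** *Let $F$ be $L_x$ or $L_x^b$. Suppose that $F(\cdot,\lambda')$ is $\mu$-strongly concave with $\beta$-Lipschitz gradient for every $\lambda'\in\Lambda$. Let $w\in Y$, and let $Y'\subseteq Y$ be nonempty, compact, and convex. Let $(y^+,\lambda)$ be a saddle point on $Y'\times\Lambda$ of*

$$\widehat F(y,\lambda')=F(w,\lambda')+\langle\nabla_yF(w,\lambda'),y-w\rangle-\tfrac\beta2\|y-w\|^2.$$

*Then for all $y\in Y'$,*

$$F(y,\lambda)\le\min_{\lambda'\in\Lambda}F(y^+,\lambda')+\frac{\beta-\mu}2\|y-w\|^2-\frac\beta2\|y-y^+\|^2.\tag{7}$$

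*Proof.* A saddle point exists because $\widehat F$ is concave in $y$ and convex in $\lambda'$. Smoothness and strong concavity give $\widehat F\le F\le\widehat F+\frac{\beta-\mu}2\|y-w\|^2$. Since $y^+$ maximizes the $\beta$-strongly concave function $\widehat F(\cdot,\lambda)$, we have $\widehat F(y,\lambda)\le\widehat F(y^+,\lambda)-\frac\beta2\|y-y^+\|^2$. Finally, $\widehat F(y^+,\lambda)=\min_{\lambda'}\widehat F(y^+,\lambda')\le\min_{\lambda'}F(y^+,\lambda')$. ∎

### Proof of Corollary 1

Our choice of $T$ satisfies $T\ge(2D/\rho)^2$. Since $\|q_t\|\le\ell$, OGD gives $R_X\le\ell D/\sqrt T$, and Theorem 1 bounds the expected error by $12\ell D/\sqrt T\le\varepsilon$. It remains to count evaluations, using $b^2=\ell^2D^2/(2(d+2)T^3)$.

**Part 1.** The inner payoffs are $(b/D^2)$-strongly concave, with supergradients of norm at most $\ell+b/D\le2\ell$. Hence $R_Y^t\le2\ell^2D^2(1+\ln K)/(bK)$. This is at most $b/T$ once $K/(1+\ln K)\ge4(d+2)T^4$. The total is $T(K+1)=\tilde O(dT^5)$ evaluations.

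**Part 2.** It suffices to achieve (1). We apply Lemma 3 to $L_z^b$, whose constants are $\mu'=b/D^2$ and $\beta'=\beta+\mu'$, within the usual acceleration scheme [14].

Start from $y_0=v_0\in Y$. At step $k$, take

$$\theta_k=\frac2{k+2},\qquad w=(1-\theta_k)y_k+\theta_kv_k,\qquad Y'=(1-\theta_k)y_k+\theta_kY.$$

Write the resulting point as $y_{k+1}=y^+=(1-\theta_k)y_k+\theta_kv_{k+1}$, with $v_{k+1}\in Y$.

Let $y^\dagger$ maximize $\psi^b(z,\cdot)$, and let $e_k=U(z)-\psi^b(z,y_k)$. Inequality (7) at $y=(1-\theta_k)y_k+\theta_ky^\dagger$, together with concavity of $\psi^b$, gives

$$e_{k+1}\le(1-\theta_k)e_k+\frac{\beta'\theta_k^2}2\big(\|y^\dagger-v_k\|^2-\|y^\dagger-v_{k+1}\|^2\big).$$

Divide by $\theta_k^2$ and telescope, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This yields

$$e_k\le\frac{2\beta'\|y^\dagger-y_0\|^2}{(k+1)^2}\le\frac{4\beta'e_0}{\mu'(k+1)^2}.$$

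Restarting every $\lceil3\sqrt{\beta'/\mu'}\rceil$ steps halves the gap, which is initially at most $2\ell D$. Each epoch thus needs $\tilde O(1+\sqrt{\beta D^2/b})=\tilde O(1+\sqrt{\beta D/\ell}\,d^{1/4}T^{3/4})$ evaluations. ∎

### Proof of Theorem 2

Let $Q$ be the evaluation budget, and set

$$\tau=\sqrt{18\ln(d/\varepsilon^2)/d}\le\tfrac12,\qquad M=\lfloor(6\varepsilon\tau)^{-2}\rfloor.$$

Since $(6\varepsilon\tau)^{-2}\ge7$, we have $M\ge\frac78(6\varepsilon\tau)^{-2}$, which gives $Q\le M/16$.

**The games.** Let $X$ be the unit ball of $\mathbb R^d$. The inner player chooses a pair $(y,y')$, where $y\in\mathbb R^d$ has $\|y\|\le3$ and $y'\in[-M^{-1/2},M^{-1/2}]^M$. The constraints are $g=y-x$. Draw $w\in\{\pm d^{-1/2}\}^d$ and $\zeta\in\{\pm1\}^M$ independently and uniformly. Define

$$A(s)=\begin{cases}0,&s\ge-\tau,\\ (s+\tau)^2/(2\tau),&-2\tau\le s\le-\tau,\\ -s-3\tau/2,&s\le-2\tau,\end{cases}\qquad B(s)=\tau-s-A(s),\qquad c(y')=\min_i\zeta_iy_i'.$$

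The function $A$ is convex and continuously differentiable. The function $B$ is concave, with $B'\in[-1,0]$ and $B\le3\tau$. The objective is

$$f(x,y,y')=2\varepsilon A(\langle w,x\rangle)+\min\big\{c(y'),\,2\varepsilon B(\langle w,y\rangle)\big\}-\frac{2\varepsilon}{\sqrt d}\langle\mathbf 1,y-x\rangle.$$

Part 1 of Assumption 1 holds with $\ell=4$, and both diameters are at most $7$. The choice $y=x+\mathbf 1/\sqrt d$ gives Slater's condition on $Z$.

For $x\in Z$, let $\lambda=2\varepsilon\big(\mathbf 1/\sqrt d-B'(\langle w,x\rangle)\,w\big)$. Then $\lambda\ge0$ and $\|\lambda\|\le4\varepsilon\le1/2$. By concavity of $B$, the Lagrangian at $\lambda$ is at most $2\varepsilon(A+B)(\langle w,x\rangle)$ for all $(y,y')$. The feasible response $(x,\zeta/\sqrt M)$ attains this value, because $M^{-1/2}\ge6\varepsilon\tau$. Hence $\lambda$ is optimal at $x$, and

$$V(x)=2\varepsilon(\tau-\langle w,x\rangle),\qquad V(x)-V^*=2\varepsilon(1-\langle w,x\rangle).$$

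**A reference run.** Run the algorithm, for at most $Q$ evaluations, on the objective

$$f_0=c(y')-\frac{2\varepsilon}{\sqrt d}\langle\mathbf 1,y-x\rangle,$$

which does not depend on $w$. To evaluate $c$, scan the coordinates in decreasing order of $|y_i'|$, breaking ties by index. Stop at the first $i$ with $\zeta_i\ne\operatorname{sign}(y_i')$, where $\operatorname{sign}(0)=1$. If the scan stops, then $c(y')=-|y_i'|\le0$, and we return $\zeta_i$ times the $i$-th basis vector as the supergradient. Otherwise, all signs have been inspected, and we use the first minimizing index.

The answers depend only on inspected signs. Each newly inspected sign is therefore uniform, and stops the scan with probability $1/2$. So an evaluation inspects at most two new signs in expectation. By Markov's inequality, the probability that all $M$ signs are ever inspected is at most $2Q/M\le1/8$. Outside this event, every scan stops.

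The reference run is independent of $w$. Its queried vectors $x$ and $y$, together with its output, comprise at most $2Q+1$ vectors of norm at most $3$. For each such vector $u$, Hoeffding's inequality gives

$$\Pr\big(|\langle w,u\rangle|\ge\tau\big)\le2e^{-\tau^2d/18}=2\varepsilon^2/d.$$

The union of these events has probability at most $(4Q+2)\varepsilon^2/d\le1/8$.

**Comparison.** With probability at least $3/4$, none of these exceptional events occurs. At every query we then have $\langle w,x\rangle>-\tau$ and $2\varepsilon B(\langle w,y\rangle)>0\ge c(y')$, so $f=f_0$ near that query. Let evaluations of $f$ use the same scan at such points. The run on $f$ then coincides with the reference run. Its output satisfies $\langle w,\hat x\rangle<\tau\le1/2$, so $V(\hat x)-V^*>\varepsilon$. Some fixed pair $(w,\zeta)$ therefore has failure probability at least $3/4$. ∎

### Proof of Lemma 2

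For $\lambda\in\Lambda$, let $\Phi(x,\lambda)=\max_{y\in Y}L_x(y,\lambda)$, with maximizer $\hat y(x,\lambda)$. By [15, Lemma 4.3], smoothness and strong concavity imply that $\hat y(\cdot,\lambda)$ is $\kappa$-Lipschitz, and that $\Phi(\cdot,\lambda)$ has the $H$-Lipschitz gradient $\nabla_xL_x(\hat y(x,\lambda),\lambda)$.

Let $e(x,\lambda)=\Phi(x,\lambda)-V(x)\ge0$. Since $L_x(y^*(x),\lambda)\ge V(x)$, strong concavity gives

$$\frac\mu2\|\hat y(x,\lambda)-y^*(x)\|^2\le e(x,\lambda).\tag{8}$$

For $x\in X$, $s\in\partial V(x)$, and $\|h\|\le\rho$, we have

$$V(x)+\langle s,h\rangle\le V(x+h)\le\Phi(x,\lambda)+\langle\nabla_x\Phi(x,\lambda),h\rangle+\frac H2\|h\|^2.\tag{9}$$

Choosing $h$ of length $a\in(0,\rho]$ in the direction of $s-\nabla_x\Phi(x,\lambda)$ yields

$$\|s-\nabla_x\Phi(x,\lambda)\|\le\frac{e(x,\lambda)}a+\frac{Ha}2.\tag{10}$$

**Part 1.** Let $\lambda\in\Lambda$ be optimal at $x$, so that $e(x,\lambda)=0$. Letting $a\to0$ in (10) shows that $\nabla_x\Phi(x,\lambda)$ is the only subgradient of $V$ at $x$. The quadratic bound follows from $V\le\Phi(\cdot,\lambda)$.

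**Part 2.** For the same $\lambda$, smoothness of $\Phi$ and convexity of $V$ give $e(x',\lambda)\le\frac H2\|x'-x\|^2$. By (8), $\hat y(x,\lambda)=y^*(x)$ and $\|\hat y(x',\lambda)-y^*(x')\|\le\sqrt2\,\kappa\|x'-x\|$. Hence $y^*$ is $(1+\sqrt2)\kappa$-Lipschitz.

**Part 3.** Apply (7) with $F=L_{x_t}$, $w=y_t$, and $Y'=Y$. At $y=y^*(x_t)$, it gives

$$V(x_t)-\psi(x_t,y_{t+1})+\frac\beta2\|y_{t+1}-y^*(x_t)\|^2\le\frac{\beta-\mu}2r_t^2.$$

Since $\psi\le V$, the first two claims follow, and $\|y_{t+1}-y_t\|\le2r_t$.

Next, bound the right side of (7) by its maximum over $y\in\mathbb R^m$. This gives

$$e(x_t,\lambda_t)\le\frac{\beta(\kappa-1)}2\|y_{t+1}-y_t\|^2\le Hr_t^2.$$

By (8), $\|y_t-\hat y(x_t,\lambda_t)\|\le(1+2\kappa)r_t$, so $\|q_t-\nabla_x\Phi(x_t,\lambda_t)\|\le\frac32Hr_t$. Finally, use (10) with $a=r_t\min\{1,\rho/D\}$, or with $a\to0$ if $r_t=0$. It gives $\|\nabla V(x_t)-\nabla_x\Phi(x_t,\lambda_t)\|\le\frac32H\max\{1,D/\rho\}\,r_t$. Adding the two bounds proves the third claim. ∎

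### Proof of Theorem 3

Write $x=x_t$, $x^+=x_{t+1}$, $r=r_t$, and $r^+=\|y_{t+1}-y^*(x^+)\|$. Let $\nu\ge0$ be a strong convexity modulus of $V$. For $u\in X$, the projection step satisfies

$$2\eta\langle q_t,x^+-u\rangle\le\|u-x\|^2-\|u-x^+\|^2-\|x^+-x\|^2.$$

Combining this with Lemma 2, convexity of $V$, and $\eta\le1/(2H)$, we obtain

$$V(x^+)\le V(u)+\frac{(1-\eta\nu)\|u-x\|^2-\|u-x^+\|^2}{2\eta}+Cr\|u-x^+\|-\frac{\|x^+-x\|^2}{4\eta}.\tag{11}$$

Lemma 2 also gives $r^+\le(1-\frac1{2\kappa})r+3\kappa\|x^+-x\|$. By convexity of the square,

$$(r^+)^2\le\big(1-\tfrac1{2\kappa}\big)r^2+18\kappa^3\|x^+-x\|^2.\tag{12}$$

Let $c=1/(72\kappa^3\eta)$. The bound on $\eta$ implies

$$Cr\|u-x^+\|-\frac{\|u-x^+\|^2}{2\eta}\le\frac{\eta C^2r^2}2\le\frac{cr^2}{4\kappa}.$$

Adding $c$ times (12) to (11) cancels the terms in $\|x^+-x\|^2$ and leaves

$$\Gamma_{t+1}\le V(u)-V^*+\frac{\|u-x\|^2}{2\eta}+\big(1-\tfrac1{4\kappa}\big)cr^2.$$

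Take $u=x+\theta(x^*-x)$, where $x^*$ minimizes $V$ on $X$ and $0\le\theta\le1/(4\kappa)$. Then

$$\Gamma_{t+1}\le(1-\theta)\Gamma_t+\Big(\frac{\theta^2}{2\eta}-\frac{\nu\theta(1-\theta)}2\Big)\|x-x^*\|^2.$$

If $\nu>0$, the choice $\theta=\eta\nu/2\le1/(72\kappa^2)$ makes the last term nonpositive. This proves the linear rate.

In general, let $J=\max\{8\kappa\Gamma_0,2D^2/\eta\}$, $s=t+8\kappa$, and $\theta=2/s$. The bound $\Gamma_t\le J/s$ holds at $t=0$. If it holds at $t$, then $\Gamma_{t+1}\le J(s-1)/s^2\le J/(s+1)$, which completes the induction.

Finally, $C\ge6\beta\kappa$ gives $c\ge\beta$, so $V(x_t)-\psi(x_t,y_{t+1})\le\beta r_t^2/2\le\Gamma_t$. ∎

### Proof of Theorem 4

Since $\eta\le1/(2H)$, inequalities (11) and (12) apply to the $t$-th game. Let $a=\|x_t-x_t^*\|$ and $a^+=\|x_{t+1}-x_t^*\|$. Take $u=x_t^*$ in (11), and use $V_t(x_{t+1})\ge V_t(x_t^*)+\frac\nu2(a^+)^2$. Because $2Cra^+-\nu(a^+)^2\le C^2r^2/\nu$, we get

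$$(a^+)^2\le(1-\eta\nu)a^2-\tfrac12\|x_{t+1}-x_t\|^2+\frac{\eta C^2}\nu r^2.$$

Add $c'=1/(36\kappa^3)$ times (12). The bound on $\eta$ gives $\eta C^2/\nu\le c'/(4\kappa)$ and $\eta\nu\le1/(4\kappa)$. Hence

$$(a^+)^2+c'(r^+)^2\le(1-\eta\nu)(a^2+c'r^2).$$

Define $E_t=\big(\|x_t-x_t^*\|^2+c'\|y_t-y_t^*(x_t)\|^2\big)^{1/2}$. Passing from game $t$ to game $t+1$ and using the triangle inequality gives

$$E_{t+1}\le\sqrt{1-\eta\nu}\;E_t+\Delta_t,\qquad E_0\le2D.$$

By Lemma 2(2) and Cauchy–Schwarz,

$$\|x_T-x_T^*\|+\|y_T-y_T^*(x_T^*)\|\le4\kappa\|x_T-x_T^*\|+\|y_T-y_T^*(x_T)\|\le8\kappa^{3/2}E_T.$$

Unrolling the recursion proves the first claim. The second follows from $1-\sqrt{1-\eta\nu}\ge\eta\nu/2$. ∎
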